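# Convergence rates of Markov chain approximations to optimal stopping problems for nondegenerate hybrid diffusions with rough coefficients

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal stopping; Switching diffusions; Markov chain approximation; Rate of convergence; Invariant density

**Abstract.** We study the numerical solution of discounted optimal stopping problems for uniformly nondegenerate switching diffusions in a bounded domain. For continuous coefficients, we show that the usual Markov chain approximation may converge arbitrarily slowly. We then construct a chain on the same grid, with a fixed finite stencil, by averaging the coefficients locally against an invariant density of each regime. These densities solve one scalar linear equation per regime and are taken as given. For bounded measurable data and domains satisfying an exterior corkscrew condition, the approximate value functions converge uniformly at a power rate that depends on no modulus of continuity. The limit is the value function of a Feller solution of the system, and hence the value function whenever the solution is unique in law. If the diffusion matrix is continuous and the boundary is $C^{1,1}$, the error is of first order in the step size, and this order is exact. The computed stopping rules are nearly optimal at the same rates.

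## 1. Introduction

Detecting a fault, exercising an option, and shutting down a failing plant are all decisions about when to stop; see Peskir and Shiryaev [2]. When the dynamics depend on a randomly changing environment, a natural model is the switching diffusion

$$dX(t)=F(X(t),\alpha(t))\,dt+G(X(t),\alpha(t))\,dW(t),\qquad X(0)=x\in\mathbb R^d,\quad \alpha(0)=i, \tag{1.1}$$

where $\alpha(\cdot)$ takes finitely many values. Exact solutions, such as those of Ernst and Mei [3], are rare, so the value function $V$ must usually be computed.

Our starting point is the work of Ernst, Ma, Nazari, Qian, Wang, and Yin [1]. Following Kushner and Dupuis [4], they approximate (1.1) by a Markov chain on a grid of size $h$. Their main result [1, Theorem 5.3] states that the value functions of the chains converge pointwise to $V$. It assumes continuous data, uniqueness in law, and an invertible, diagonally dominant matrix $C=GG'$. It gives no rate.

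The rates known to us in several dimensions require quantitative smoothness of the coefficients. Building on Krylov's method [5], Jakobsen [6] and Gyöngy and Šiška [7] obtained rates for optimal stopping, of order $1/2$ for Lipschitz data in [7]. Song and Yin [8] treated controlled switching diffusions. For uniformly elliptic equations, see Caffarelli and Souganidis [9] and Turanova [10]. With rough coefficients, rates are known for one-dimensional diffusions [11,12], and convergence is known for generators in divergence form [13]. The closest multidimensional result in nondivergence form appears to be that of Freese et al. [14]. It is a multiscale finite element method for linear equations whose measurable coefficients satisfy the Cordes condition.

In this paper we obtain rates without quantitative smoothness, in every dimension and for every ellipticity ratio. Assume that the data are bounded and measurable, that $C$ is uniformly positive definite, and that the discount rate is bounded away from zero. We construct a chain with value function $V^h$ and prove the following.

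1. If the domain satisfies an exterior corkscrew condition, as every Lipschitz domain does, then $\sup|V^h-V|\le Kh^\gamma$. The constants $K$ and $\gamma>0$ depend only on the dimension, the bounds on the data, and the domain. Continuity and diagonal dominance are not needed. If uniqueness in law fails, $V$ is the value function of a Feller solution selected by the construction.
2. If $C$ is continuous and the boundary is $C^{1,1}$, then $\sup|V^h-V|=O(h)$, however poor the modulus of continuity of $C$ may be.

Our chain is a modification of the one in [1], and some modification is necessary: no method that reads $C$ at finitely many prescribed points has a rate valid for all continuous $C$ (Proposition 6.2). If $C$ is uniformly strictly diagonally dominant, we keep the grid and the stencil of [1] and change only the weights.

The idea is to average the coefficients against an invariant density, using a different kernel in each lattice direction. The averaged density is then exactly invariant for the second-order part of the chain. This gives an energy inequality, and a consistency estimate that involves only the local distance of a solution from affine functions.

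Several ingredients are borrowed. Averaging against the invariant measure is the basic rule of homogenization in nondivergence form [15]. Kernels that turn derivatives into differences are classical [16]. We also use Kushner's perturbed test functions [17], Gehring's self-improvement argument [18], and touching by paraboloids in the spirit of [19,20]. The reduction of an obstacle problem to a linear error estimate by the maximum principle goes back to Baiocchi and Nitsche; see [21].

Section 2 formulates the problem. Section 3 constructs the chain, and Section 4 estimates the error of its generator. Section 5 proves the main result, Theorem 5.5. Section 6 contains examples and remarks.

## 2. Formulation and basic setup

Let $\mathcal M=\{1,\dots,m_0\}$ and let $\mathcal O\subset\mathbb R^d$ be bounded and open. We allow the generator $Q=(q_{ij})$ of $\alpha$ and the discount rate $\lambda$ to depend on $x$. Writing $u_i=u(\cdot,i)$, define

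$$A_i=\tfrac12\operatorname{tr}[C(\cdot,i)\nabla^2],\qquad L_i=A_i+F(\cdot,i)'\nabla,\qquad (\mathcal Lu)_i=L_iu_i+\sum_jq_{ij}u_j .$$

A *solution* is a càdlàg process $Z=(X,\alpha)$, with $X$ continuous, that solves the martingale problem for $\mathcal L$. Stopping times refer to the usual augmentation of its natural filtration. With $\tau_0$ the exit time of $X$ from $\mathcal O$, put

$$J(x,i,\tau)=\mathbb E_{x,i}\int_0^\tau e^{-\int_0^t\lambda(Z(s))ds}H(Z(t))\,dt,\qquad V(x,i)=\inf_{\tau\le\tau_0}J(x,i,\tau).$$

We always assume (A1) and (A2) below. Condition (A3) is used only for the first-order estimate.

**(A1)** The data are Borel measurable, $|H|\le1$, and for some $K_0\geq 1$,
$$K_0^{-1}I\le C\le K_0I,\qquad K_0^{-1}\le\lambda\le K_0,\qquad |F|+|q_{ii}|\le K_0 .$$

**(A2)** There is $\theta>0$ such that, for all $y\notin\mathcal O$ and $0<r\le1$, the set $B_r(y)\setminus\mathcal O$ contains a ball of radius $\theta r$.

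**(A3)** Each $C(\cdot,i)$ is continuous, and $\partial\mathcal O$ is of class $C^{1,1}$.

**Remark 2.1.** The bound $|H|\le1$ is a normalization, so the hypotheses of [1] imply (A1) and the continuity of $C$. No smoothness of $\partial\mathcal O$ is stated in [1], but its Lemma 5.1 uses the almost sure continuity of the exit time, which is a form of boundary regularity. We impose an explicit condition instead.

After a change of scale, we assume $\overline{\mathcal O}\subset B_{1/4}$. Only the data on $\overline{\mathcal O}$ enter the problem. We extend them to $\mathbb Z^d$-periodic functions satisfying (A1), preserving continuity when it holds.

By a lemma of Motzkin and Wasow [22], there is a finite set $\Lambda\subset\mathbb Z^d\setminus\{0\}$, depending only on $d$ and $K_0$ and containing the unit vectors $e_1,\dots,e_d$, such that, after enlarging $K_0$,

$$\tfrac12C=\sum_{e\in\Lambda}a_e\,ee',\qquad 0\le a_e\le K_0,\qquad a_{e_j}\ge K_0^{-1}. \tag{2.1}$$

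Indeed, the matrices $\frac12C-\frac1{4K_0}I$ lie in a compact set of positive definite matrices. This set is contained in a cone generated by finitely many $ee'$, and triangulating the cone makes the $a_e$ continuous functions of $C$. Thus $A_i=\sum_ea_e\partial_e^2$, where $\partial_e=e'\nabla$. Under uniform strict diagonal dominance one may use the stencil of [1], with

$$a_{e_j}=\tfrac12\Big(c_{jj}-\sum_{r\ne j}|c_{jr}|\Big),\qquad a_{e_j\pm e_r}=\tfrac12c_{jr}^\pm\quad(j<r).$$

Throughout, $p=4d$ and $p'=p/(p-1)$. The positive constants $K,c$ and all exponents depend only on $d,K_0,\Lambda,\theta$. Constants $K'$ may also depend on $C$, on $\mathcal O$, and on the densities chosen in Section 3. None depends on $h$, which we may assume small.

We shall use the following known facts. We write $A,L$ when the regime is fixed.

**(F1)** (Aleksandrov; Krylov and Safonov [23, Theorem 9.1, Corollary 9.24].) Let $v\in W^{2,p}(B_N)$ satisfy $v\le0$ on $\partial B_N$ and $Lv\ge-|f|$ on $\{v>0\}$. Then $v\le K_N\|f\|_{L^d(B_N)}$. Also, there is $\sigma\in(0,1)$ such that every $v\in W^{2,p}(B_2)$ satisfies
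$$\|v\|_{C^\sigma(B_{3/2})}\le K\big(\|v\|_{L^\infty(B_2)}+\|Lv\|_{L^d(B_2)}\big).$$

**(F2)** (Lin's estimate, in the form of [24, Proposition 3.1].) Let $\hat A$ be a uniformly elliptic operator in $B_1\subset\mathbb R^n$, $n<p$, with bounded measurable coefficients and no lower-order terms. Let $v\in W^{2,p}(B_1)$ and $|v|+|\hat Av|\le1$. Then
$$|v(y)-v(x)-\nabla v(x)'(y-x)|\le t|y-x|^2\quad\text{for all }y\in B_1$$
holds for all $x\in B_{1/2}$ outside a set of measure $Kt^{-\varepsilon_0}$. Here $K$ and $\varepsilon_0>0$ depend only on $n$ and the ellipticity. (Apply the cited result to $\pm v-K|x|^2$.)

**(F3)** ([23, Chapter 9], [25, Section 2.10].) Let $C$ be continuous and $\mu>0$. Impose either periodic conditions or zero Dirichlet conditions on a $C^{1,1}$ domain. Then $(\mu-L)^{-1}$ maps $L^\infty$ into $W^{2,p}$, preserves positivity, and has norm at most $1/\mu$ on $L^\infty$. Moreover, $\|v\|_{W^{2,p}}\le K'(\|Lv\|_{L^p}+\|v\|_{L^p})$. Itô's formula holds for $W^{2,p}$ functions of a solution.

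## 3. Markov chain approximation

### 3.1. Invariant densities

Fix a regime.

**Definition 3.1.** An *invariant density* is a periodic function $\pi\ge0$, with integral one over $[0,1)^d$, such that
$$\int_{\mathbb R^d} Ag\,d\pi=0\qquad\text{for all }g\in C_c^\infty(\mathbb R^d). \tag{3.1}$$
Here $d\pi=\pi(x)dx$.

For a ball $B$, we write $\pi_B=\pi(B)/|B|$ and $\langle f\rangle_B=\pi(B)^{-1}\int_Bf\,d\pi$.

**Lemma 3.2.** *An invariant density exists. There is $s_0>0$ such that every invariant density satisfies, for all balls $B$ and Borel sets $E\subset B$,*

$$\pi(2B)\le K\pi(B),\qquad \int_B\big[(\pi/\pi_B)^{p'}+(\pi/\pi_B)^{-s_0}\big]dx\le K|B|, \tag{3.2}$$

$$c\,(|E|/|B|)^{1+1/s_0}\le\pi(E)/\pi(B)\le K(|E|/|B|)^{1/p}. \tag{3.3}$$

*In particular, (3.1) holds for all compactly supported $g\in W^{2,p}$.*

**Proof.** For smooth coefficients, the existence of a smooth positive invariant density is classical. Fabes and Stroock [26, Section 2] proved that nonnegative solutions of the adjoint equation are doubling and satisfy the reverse Hölder inequality with exponent $d/(d-1)\geq p'$. Their constants depend only on dimension and ellipticity. (If $d=1$, then $\pi$ is a multiple of $1/C$.) The bound on a negative power is a standard consequence [27, Chapter V].

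For measurable coefficients, existence follows by mollifying the $a_e$ and taking a weak $L^{p'}$ limit of the densities. Given any invariant density $\pi$, let $k_n$ be the centered Gaussian density with covariance $I/n$, and set

$$\pi_n=\pi*k_n,\qquad a_{e,n}=\frac{(a_e\pi)*k_n}{\pi_n}. \tag{3.4}$$

The $a_{e,n}$ are smooth and obey the same bounds as the $a_e$, and $\pi_n$ is invariant for $\sum_ea_{e,n}\partial_e^2$. Hence $\pi_n$ satisfies (3.2), and so does $\pi$ by Fatou's lemma. Hölder's inequality gives (3.3). □

Since $\pi>0$ a.e., we have $a_{e,n}\to a_e$ a.e. in (3.4).

The next lemma is essentially due to Escauriaza [28]. We include a short proof.

**Lemma 3.3.** *Let $C$ be continuous. If $x_n\in\mathbb R^d$ and $r_n\to0$, then*
$$\tilde\pi_n:=\pi(x_n+r_n\,\cdot)/\pi_{B_{r_n}(x_n)}\to1\quad\text{in }L^1_{\rm loc}.$$
*Moreover, $\pi$ and $1/\pi$ belong to $L^p_{\rm loc}$.*

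**Proof.** We may assume $C(x_n)\to C^0$. By (3.2), $\tilde\pi_n$ is bounded in $L^{p'}(B_N)$ for each $N$. It satisfies
$$\sum_{j,k}\partial_{jk}(C^0_{jk}\tilde\pi_n)=\sum_{j,k}\partial_{jk}f^n_{jk},\qquad f^n=(C^0-C(x_n+r_n\,\cdot))\tilde\pi_n\to0\ \text{ in }L^{p'}(B_N).$$
By the Calderón–Zygmund inequality, $\tilde\pi_n$ differs by $o(1)$ in $L^{p'}(B_N)$ from a solution of $\operatorname{tr}[C^0\nabla^2v]=0$ in $B_N$. Thus $\{\tilde\pi_n\}$ is precompact in $L^1_{\rm loc}$. Each limit point is a nonnegative entire solution of that equation with mean one on $B_1$. It equals $1$ by Liouville's theorem.

By (3.2), the functions $\log\tilde\pi_n$ are uniformly integrable on $B_1$, so they tend to zero in $L^1(B_1)$. Hence the mean oscillation of $\log\pi$ over balls of radius at most $r$ tends to zero uniformly as $r\to0$. The John–Nirenberg inequality shows that $e^{p|\log\pi|}$ is locally integrable. □

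### 3.2. Construction of the Markov chain

Fix an invariant density $\pi=\pi_i$ for each regime, and let $S_h=h\mathbb Z^d$.

Let $\psi$ be the convolution of the indicator of $[-\frac12,\frac12]^d$ with an even smooth probability density supported in $B_{1/2}$. For $e\in\Lambda$, let $\nu_e$ be the law of $Te$, where $T$ has density $(1-|t|)^+$. Let $\varphi$ be the convolution of $\psi$ with all the $\nu_e$, and let $\varphi_e$ be the same convolution with $\nu_e$ omitted.

These kernels are smooth, even, nonnegative, and positive at the origin. The integer translates of each sum to one. Choose $R\ge\sqrt d$ so that $B_R$ contains $\Lambda$ and all their supports. For $x\in S_h$, write $\varphi_x=\varphi((\cdot-x)/h)$ and $\varphi_{e,x}=\varphi_e((\cdot-x)/h)$. In each regime define

$$\pi^h(x)=\int\varphi_x\,d\pi,\qquad [f]^h(x)=\frac{\int f\varphi_x\,d\pi}{\pi^h(x)},\qquad a_e^h(x)=\frac{\int a_e\varphi_{e,x}\,d\pi}{\pi^h(x)}. \tag{3.5}$$

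By doubling, $\int\varphi_x\,d\pi$ and $\int\varphi_{e,x}\,d\pi$ are comparable to $\pi(B_h(x))$. Therefore $0\le a_e^h\le K$ and $a^h_{e_j}\ge c$, and the values of $\pi^h$ at neighboring points are comparable.

Put $\delta_ev(x)=h^{-1}(v(x+he)-v(x))$ and $\Delta_e=h^{-1}(\delta_e+\delta_{-e})$. Define

$$A_i^h=\sum_ea_e^h\Delta_e,\qquad L_i^h=A_i^h+\sum_{j=1}^d\big([F_j^+]^h\delta_{e_j}+[F_j^-]^h\delta_{-e_j}\big),$$

$$(\mathcal L^hv)_i=L_i^hv_i+\sum_j[q_{ij}]^hv_j ,$$

where all averages in the $i$th component use $\pi_i$. Then $\mathcal L^h$ generates a continuous-time chain on $S_h\times\mathcal M$. Let $r^h$ be its total jump rate and $p^h$ the transition probabilities of its jump chain, and put $\Delta t^h=1/(r^h+[\lambda]^h)$.

We set $V^h=0$ outside $\mathcal O_h=\mathcal O\cap S_h$. On $\mathcal O_h\times\mathcal M$, we define $V^h$ by the dynamic programming equation

$$V^h(x,i)=\min\Big\{\big(1-[\lambda]^h\Delta t^h\big)\sum_{(y,j)}p^h((x,i),(y,j))V^h(y,j)+[H]^h\Delta t^h,\ 0\Big\}. \tag{3.6}$$

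The right-hand side is a contraction, so value iteration converges to the unique solution. Equivalently,

$$\min\{\mathcal L^hV^h-[\lambda]^hV^h+[H]^h,\,-V^h\}=0 . \tag{3.7}$$

Thus $V^h$ is also the value function of the stopping problem for the continuous-time chain.

**Remark 3.4.** Suppose all data are continuous. Lemma 3.3 gives $\int\varphi_{e,x}\,d\pi/\pi^h(x)\to1$ uniformly. Hence $a_e^h-a_e\to0$ uniformly, and likewise for the other coefficients. The chain is therefore locally consistent in the sense of [1, Definition 3.1].

In the analysis, local consistency is replaced by an exact identity. For a grid function $v$, define

$$\mathcal Iv=\sum_{x\in S_h}v(x)\varphi_x,\qquad Dv(z)=h^{-1}\max_{x\in S_h,\ |x-z|\le2Rh}|v(x)-v(z)|,$$

$$\|v\|_h^2=\sum_{S_h}\pi^h\big(v^2+(Dv)^2\big).$$

**Lemma 3.5.** *We have $\mathcal I\ell=\ell$ for affine $\ell$, and*
$$\partial_e^2\,\mathcal Iv=\sum_{x\in S_h}\Delta_ev(x)\,\varphi_{e,x}\qquad(e\in\Lambda). \tag{3.8}$$
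*There is $\kappa\in[1,K]$ such that, for all finitely supported $v$,*
$$\sum\pi^hA^hv=0,\qquad \|v\|_h^2\le K\sum\pi^h\,v\,(\kappa-L^h)v. \tag{3.9}$$

**Proof.** Since $\varphi=\nu_e*\varphi_e$, we have $\partial_e^2\varphi=\varphi_e(\cdot+e)-2\varphi_e+\varphi_e(\cdot-e)$. Summation by parts gives (3.8). The function $\mathcal I\ell-\ell$ is $S_h$-periodic, and it is harmonic by (3.8), so it is constant. It vanishes at the origin because $\varphi$ is even.

By (3.5), (3.8), and (3.1),
$$\sum\pi^hA^hv=\int A(\mathcal Iv)\,d\pi=0.$$
Applying this to $v^2$ yields
$$-2\sum\pi^hvA^hv=\sum\pi^h\sum_ea_e^h\big((\delta_ev)^2+(\delta_{-e}v)^2\big)\ge c\sum\pi^h(Dv)^2 .$$
For the last inequality, join $z$ to $x$ by a lattice path of bounded length, and use $a^h_{e_j}\ge c$ and the comparability of neighboring weights. The drift contributes at most $K\sum\pi^h|v|\,Dv$, which is absorbed by taking $\kappa$ large. □

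## 4. Convergence of the Markov chain approximation

Throughout this section the regime is fixed and $u\in W^{2,p}_{\rm loc}(\mathbb R^d)$ is periodic. In particular, $u\in C^1$. The *corrector* of $u$ is the grid function $w$ defined by

$$(\kappa-L^h)w=L^hu-[Lu]^h\ \text{ on }S_h\cap B_2,\qquad w=0\ \text{ elsewhere}. \tag{4.1}$$

It exists and is unique by (3.9). The perturbed test function $U=u+w$ satisfies

$$L^hU=[Lu]^h+\kappa w\quad\text{on }S_h\cap B_2. \tag{4.2}$$

Our aim is to show that $w$ is small.

### 4.1. Weak consistency

For $z\in S_h$, let $B^z=B_{2Rh}(z)$ and
$$\eta(z)=\inf_{\ell\ \rm affine}\Big\{h^{-1}\sup_{B^z}|u-\ell|+\langle|\nabla(u-\ell)|\rangle_{B^z}\Big\}.$$

**Lemma 4.1.** *For every finitely supported $v$,*
$$\Big|\sum\pi^hv\,\big(L^hu-[Lu]^h\big)\Big|\le K\sum\pi^h\eta\,(|v|+Dv).$$

**Proof.** The drift parts of $L^hu$ and $[Lu]^h$ agree for affine $u$. Hence they differ by at most $K\eta$, and it remains to treat $A$.

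Put $\zeta_z=\mathcal Iv-v(z)$. On $B_{Rh}(z)$,
$$|\zeta_z|+h|\nabla\zeta_z|+h^2|\nabla^2\zeta_z|\le Kh\,Dv(z). \tag{4.3}$$
Let $g=u-\mathcal Iu$. Since $\sum\pi^hv[Au]^h=\int\mathcal Iv\,Au\,d\pi$, identity (3.8) gives

$$\sum\pi^hv\big(A^hu-[Au]^h\big)=-\sum_z\sum_e\Delta_eu(z)\int a_e\varphi_{e,z}\zeta_z\,d\pi-\int\mathcal Iv\,Ag\,d\pi .$$

We have $|\Delta_eu(z)|\le4\eta(z)/h$. By (4.3), the first term on the right is bounded by $K\sum\pi^h\eta\,Dv$.

For the second term, write $g=\sum_zg_z$ with $g_z=\varphi_zg$. Apply (3.1) first to $g_z$ and then to $\zeta_zg_z$:

$$\int\mathcal Iv\,Ag_z\,d\pi=\int\zeta_zAg_z\,d\pi=-\int\big(g_zA\zeta_z+\nabla\zeta_z'\,C\,\nabla g_z\big)d\pi .$$

For every affine $\ell$ we have $g=(u-\ell)-\mathcal I(u-\ell)$. Consequently,
$$\int\big(h^{-1}|g_z|+|\nabla g_z|\big)d\pi\le K\pi^h(z)\eta(z).$$
Combining this with (4.3) and summing over $z$ finishes the proof. □

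### 4.2. Approximation by affine functions

We next bound $\eta$ without any continuity of the coefficients. Let $\mathsf Mf(x)=\sup_{r>0}\langle|f|\rangle_{B_r(x)}$. Since $\pi$ is doubling, the usual maximal inequalities hold for periodic functions on a period cell.

**Lemma 4.2.** *Suppose $\|u\|_\infty+\|Lu\|_\infty\le1$, and let $f=1+|\nabla u|$. There is $\delta>0$ such that*
$$\sup_{r>0}r^{-1}\operatorname*{osc}_{B_r(x)}u\le K\,\mathsf Mf(x)\quad\text{for all }x,\qquad \int_{[0,1)^d}(\mathsf Mf)^{2+\delta}d\pi\le K .$$

**Proof. Step 1: An energy estimate.** Let $r\le1$ and $g\in W^{2,p}(B_{2r})$, where the balls have any common center. Let $\zeta$ be a standard cutoff between $B_r$ and $B_{2r}$. Expanding $\int A(\zeta^2g^2)d\pi=0$ and using $Ag=Lg-F'\nabla g$ gives
$$\int\zeta^2|\nabla g|^2d\pi\le K\int_{B_{2r}}\big(|g||Lg|+r^{-1}\zeta|g||\nabla g|+r^{-2}g^2\big)d\pi .$$
By Young's inequality and doubling,
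$$\langle|\nabla g|^2\rangle_{B_r}^{1/2}\le K\big(r^{-1}\|g\|_{L^\infty(B_{2r})}+r\|Lg\|_{L^\infty(B_{2r})}\big). \tag{4.4}$$

**Step 2: A reverse estimate.** We claim that for every $\varepsilon>0$ and $r\le1$,
$$\operatorname*{osc}_{B_r}u\le\varepsilon\Big(\operatorname*{osc}_{B_{2r}}u+r^2\Big)+K_\varepsilon\,r\,\langle|\nabla u|\rangle_{B_{2r}}. \tag{4.5}$$
Rescale to $r=1$, subtract a constant, and divide by $\operatorname{osc}_{B_{2r}}u+r^2$. We may then assume $0\le u\le1$ and $|Lu|\le1$ on $B_2$, and normalize $\pi_{B_2}=1$. By (F1), $\|u\|_{C^\sigma(B_{3/2})}\le K$.

For $M\ge16$ and $y\in\overline B_1$, put
$$u_M(y)=\min_{x\in\overline B_2}\{u(x)+M|x-y|^2\}.$$
Let $\Gamma$ be the compact set of all minimizers as $y$ varies. A minimizer satisfies $|x-y|\le M^{-1/2}$, so $0\le u-u_M\le KM^{-\sigma/2}$ on $B_1$. It also satisfies
$$y=T(x):=x+\frac{\nabla u(x)}{2M},\qquad |\nabla u(x)|\le2\sqrt M.$$
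If the Lipschitz function $u_M$ is differentiable at $y$, then $\nabla u_M(y)=\nabla u(x)$.

Almost everywhere on $\Gamma$ we have $\nabla^2u\ge-2MI$ and $|Au|\le K\sqrt M$. Ellipticity gives $|\nabla^2u|\le KM$ there, and so $|\det\nabla T|\le K$. The area formula applies to $T\in W^{1,p}$ because $p>d$. For any $b>0$, it yields
$$\int_{B_1}|\nabla u_M|\,dy\le K\int_\Gamma|\nabla u|\,dx\le Kb^{-1}\langle|\nabla u|\rangle_{B_2}+K\sqrt M\,b^{s_0}.$$
In the last step we split $\Gamma$ according to whether $\pi\ge b$, and used $|B_2\cap\{\pi<b\}|\le Kb^{s_0}$ from (3.2).

Let $\bar u$ be the Lebesgue mean of $u_M$ on $B_1$. Hölder continuity gives, for $0<t<1$,
$$\sup_{B_1}|u-\bar u|\le Kt^\sigma+Kt^{-d}\|u-\bar u\|_{L^1(B_1)}.$$
Poincaré's inequality for $u_M$ therefore implies
$$\operatorname*{osc}_{B_1}u\le Kt^\sigma+Kt^{-d}\Big(M^{-\sigma/2}+\sqrt M\,b^{s_0}+b^{-1}\langle|\nabla u|\rangle_{B_2}\Big).$$
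Choosing first $t$, then $M$, and then $b$ proves (4.5).

**Step 3: Higher integrability.** The quantity $u^*(x)=\sup_{r>0}r^{-1}\operatorname{osc}_{B_r(x)}u$ is finite because $u$ is Lipschitz. Radii $r>1$ contribute at most $2$. Thus (4.5) with $\varepsilon=\frac14$ gives $u^*\le\frac12u^*+K\mathsf Mf$, which is the first assertion.

Apply (4.4) to $u-u(x)$, covering balls of radius greater than one by unit balls. We obtain
$$\mathsf M(f^2)\le K(1+u^*)^2\le K(\mathsf Mf)^2 .$$
In the rest of the proof, all sets and integrals are taken in $[0,1)^d$. By (4.4), $\int f^2d\pi\le t_0^2$ for some $t_0\in[1,K]$.

For $t\ge t_0$, the Calderón–Zygmund decomposition covers $\{f>t\}$, up to a null set, by disjoint cubes on which the $\pi$-mean of $f^2$ lies in $(t^2,Kt^2]$. On these cubes $\mathsf Mf>ct$. By the weak maximal inequality,
$$\int_{\{f>t\}}f^2d\pi\le Kt^2\pi(\mathsf Mf>ct)\le Kt\int_{\{f>ct/2\}}f\,d\pi .$$
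Multiply by $\delta t^{\delta-1}$, where $0<\delta\le1$, and integrate over $t>t_0$:
$$\int f^{2+\delta}d\pi\le t_0^{2+\delta}+K\delta\int f^{2+\delta}d\pi .$$
The integral is finite since $f$ is bounded. Taking $\delta$ small and applying the maximal theorem completes the proof. □

**Lemma 4.3.** *There is $\gamma_1>0$ such that $\|u\|_\infty+\|Lu\|_\infty\le1$ implies*
$$\sum_{S_h\cap B_3}\pi^h\eta^2\le Kh^{2\gamma_1}.$$

**Proof.** Let $\ell_x$ be the tangent affine function of $u$ at $x$, and put
$$\Theta(x)=\sup_{0<|y-x|\le1/2}\frac{|u(y)-\ell_x(y)|}{|y-x|^2}.$$
To remove the drift, add a variable $s$. For a large constant $K_1$, the operator $\hat A=A+\sum_jF_j\partial_j\partial_s+K_1\partial_s^2$ is uniformly elliptic, and $\hat A(e^su)=e^s(Lu+K_1u)$. Apply (F2) to $e^su(x)$ in unit balls centered on $\{s=0\}$. Fubini's theorem and (3.3) give
$$|B_4\cap\{\Theta>t\}|\le Kt^{-\varepsilon_0},\qquad \pi(B_4\cap\{\Theta>t\})\le Kt^{-\varepsilon_0/p}.$$

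Let $x\in B_h(z)$. Taking $\ell$ constant in the definition of $\eta$, Lemma 4.2 gives $\eta(z)\le K\mathsf Mf(x)$. Next take $\ell=\ell_x$. Since $|u|\le1$, we have $|\nabla u(x)|\le K(1+\Theta(x))$, and hence $|L(u-\ell_x)|\le K(1+\Theta(x))$. Then (4.4) gives $\eta(z)\le Kh(1+\Theta(x))$.

Integrate these two bounds over $B_h(z)$ and sum over $z$. By Hölder's inequality and Lemma 4.2,
$$\sum_{S_h\cap B_3}\pi^h\eta^2\le K\int_{B_4}\min\{\mathsf Mf,\,h(1+\Theta)\}^2d\pi\le Kh+K\,\pi\big(B_4\cap\{\Theta>h^{-1/2}\}\big)^{\delta/(2+\delta)} .$$
The right-hand side is bounded by $K$ times a positive power of $h$. □

### 4.3. Estimates of the corrector

**Theorem 4.4.** (i) *There is $\gamma_2\in(0,\sigma]$ such that*
$$\max_{S_h\cap B_1}|w|\le Kh^{\gamma_2}\big(\|u\|_\infty+\|Lu\|_\infty\big).$$
(ii) *If $C$ is continuous, then $\max|w|\le K'h\,\|u\|_{W^{2,p}(B_4)}$.*

**Proof.** Let $v$ be supported in $S_h\cap B_2$, and let $N(v)\subset B_3$ be the set of grid points within distance $2Rh$ of its support. By (4.1) and Lemma 4.1,
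$$\sum\pi^hv\,(\kappa-L^h)w\le K\|v\|_h\Big(\sum_{N(v)}\pi^h\eta^2\Big)^{1/2}. \tag{4.6}$$

(i) Assume $\|u\|_\infty+\|Lu\|_\infty\le1$. Taking $v=w$ and using (3.9) and Lemma 4.3, we get
$$\sum\pi^hw^2\le Kh^{2\gamma_1}. \tag{4.7}$$
By (4.2), $(\kappa-L^h)U=\kappa u-[Lu]^h$ on $S_h\cap B_2$, while $U=u$ elsewhere. The maximum principle gives $|U|\le2$. Hence $|L^hU|\le K$ on $S_h\cap B_2$.

Fix $x_0\in S_h\cap B_1$ and $0<r<1/16$. For $y\in B_r(x_0)$, put $\Phi_y=U+|\cdot-y|^2/r$. Let $\Gamma$ be the set of grid points that minimize some $\Phi_y$ over $S_h$.

If $x$ minimizes $\Phi_y$, then $\Phi_y(x)\le U(x_0)+r$. It follows that $|x-x_0|\le4\sqrt r<1$ and $U(x)\le U(x_0)+r$. By (F1),
$$w(x)\le w(x_0)+Kr^{\sigma/2}\qquad(x\in\Gamma). \tag{4.8}$$
At such a point, all increments of $\Phi_y$ are nonnegative and $L^h\Phi_y(x)\le K/r$. The jump to $x+he_j$ has rate at least $ch^{-2}$. Therefore
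$$0\le U(x+he_j)-U(x)+\frac{2h(x_j-y_j)+h^2}{r}\le\frac{Kh^2}{r}.$$
For given $x$, these inequalities confine $y$ to a cube of side $Kh$. Every $y\in B_r(x_0)$ has a minimizer, so $h^d\,\#\Gamma\ge cr^d$.

Apply (3.3) to the union of the balls $B_{h/2}(x)$, $x\in\Gamma$. This gives $\sum_\Gamma\pi^h\ge cr^N$, where $N=d(1+1/s_0)$. By (4.7), some $x\in\Gamma$ has $|w(x)|\le Kh^{\gamma_1}r^{-N/2}$. Now (4.8) yields
$$w(x_0)\ge-K\big(r^{\sigma/2}+h^{\gamma_1}r^{-N/2}\big).$$
Take $r=h^{\gamma_1/N}$, and repeat the argument for $-u$.

(ii) Assume $\|u\|_{W^{2,p}(B_4)}\le1$, and put $\bar\pi=h^{-d}\pi^h$. Morrey's inequality gives $\eta(z)\le Kh^{1-d/p}\|\nabla^2u\|_{L^p(B^z)}$. Together with Jensen's inequality and Lemma 3.3, this shows that
$$h^d\sum_{S_h\cap B_3}\big((\eta/h)^p+\bar\pi^{\,p}+\bar\pi^{-p}\big)\le K'. \tag{4.9}$$

For $k\ge0$, let $v=(w-k)^+$ and $\phi(k)=h^d\,\#\{w>k\}$. Then $h^d\,\#N(v)\le K\phi(k)$. Where $v>0$, we have $w\ge v$ and $L^hw\le L^hv$. Thus $v(\kappa-L^h)v\le v(\kappa-L^h)w$ everywhere. By (3.9), (4.6), (4.9), and Hölder's inequality,
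$$\|v\|_h\le K'h\,\phi(k)^{(1-3/p)/2}.$$
Using (4.9) again,
$$h^d\sum Dv\le\|v\|_h\Big(h^d\sum_{N(v)}\bar\pi^{-1}\Big)^{1/2}\le K'h\,\phi(k)^{1-2/p}.$$
The Sobolev inequality on the lattice gives $\sum v\le K\phi(k)^{1/d}\sum Dv$. Since $p=4d$, for $l>k$ we obtain
$$(l-k)\phi(l)\le h^d\sum v\le K'h\,\phi(k)^{1+1/(2d)}.$$

We finish with Stampacchia's iteration. Let $k_n=Mh(1-2^{-n})$, and fix a constant $K_2$, independent of $h$, with $\phi(0)\le K_2$. If $M$ is large, independently of $h$, induction gives $\phi(k_n)\le K_22^{-2dn}$. Hence $w\le Mh$. The same argument applies to $-w$. □

## 5. Convergence of cost and value functions

Let $\chi$ be the indicator of the closed set $\mathbb R^d\setminus(\mathcal O+\mathbb Z^d)$, and let $d_{\mathcal O}(x)$ be the distance from $x$ to that set. For $0<\rho\le1$, put $\lambda_\rho=\lambda+\rho^{-2}\chi$. We compare both $V$ and $V^h$ with a solution of the penalized equation

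$$\mathcal Lu-\lambda_\rho u+H=h^{-1}u^+ . \tag{5.1}$$

Note that $\lambda_\rho=\lambda$ in $\mathcal O$.

### 5.1. Penalization and exit times

**Lemma 5.1.** *If $C$ is continuous, (5.1) has a periodic $W^{2,p}_{\rm loc}$ solution with $-K_0\le u\le h$. Under (A3), it also has a solution in $\mathcal O$ that vanishes on $\partial\mathcal O$, obeys the same bounds, and satisfies $\|u_i\|_{W^{2,p}(\mathcal O)}\le K'$.*

**Proof.** Take $\mu\ge2K_0+\rho^{-2}+h^{-1}$ and put
$$\Phi(u)=H+(\mu-\lambda_\rho)u+Qu-h^{-1}u^+.$$
This map is monotone and has Lipschitz constant at most $\mu-K_0^{-1}$ in the supremum norm. It satisfies $\Phi(h)\le\mu h$ and $\Phi(-K_0)\ge-\mu K_0$.

By (F3), the map $u\mapsto\big((\mu-L_i)^{-1}\Phi(u)_i\big)_{i\in\mathcal M}$ is a contraction of $\{-K_0\le u\le h\}$ into itself, under either boundary condition. Its fixed point solves (5.1). In $\mathcal O$ we have $|L_iu_i|\le K$, so (F3) gives the last bound. □

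For measurable $C$, solutions need not be unique in law [29]. The next lemma constructs the solution that our chain approximates. Let $\mathcal L_n$ be obtained from $\mathcal L$ by using the coefficients (3.4) in each regime, and let $\mathcal R^n_\mu=(\mu-\mathcal L_n)^{-1}$ on periodic functions.

**Lemma 5.2.** *There are a subsequence and a Feller solution $Z$, with resolvent $\mathcal R_\mu$, such that $\mathcal R^n_\mu f\to\mathcal R_\mu f$ uniformly for every $\mu>0$ and every bounded periodic Borel function $f$.*

**Proof.** We first record a scalar estimate that is uniform in $n$. Let $v$ be periodic with $(\mu-L_{n,i})v=f$, and suppose $S=\max v=v(x_0)>0$. Choose $N$, depending on $\mu$ but not on $n$, so that $\phi=|\cdot-x_0|^2/N^2$ satisfies $|L_{n,i}\phi|\le\mu/2$ on $B_N(x_0)$. Then (F1) applies to $v-S\phi-S/2$ and gives $S\le K_\mu\|f\|_{L^d}$, with the norm taken over a period cell. The same holds for $-v$.

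Write $(\mu-\mathcal L_n)u=f$ as
$$(\mu+K_0-L_{n,i})u_i=f_i+K_0u_i+(Qu)_i.$$
The matrix $K_0I+Q$ is nonnegative with row sums $K_0$. By contraction, $\mathcal R^n_\mu$ exists, is positive, and satisfies $\mu\mathcal R_\mu^n1=1$. The scalar estimate and (F1) give
$$\|\mathcal R^n_\mu f\|_{C^\sigma}\le K_\mu\max_i\|f_i\|_{L^d}. \tag{5.2}$$
By the separability of $L^d$ and the resolvent identity, a diagonal subsequence converges in the stated sense. The limits $\mathcal R_\mu$ are positive and satisfy $\mu\mathcal R_\mu1=1$, the resolvent identity, and (5.2).

For smooth periodic $g$, we have $\mathcal L_ng\to\mathcal Lg$ in $L^d$. Hence $\mathcal R_\mu(\mu-\mathcal L)g=g$. In particular, $\mu\mathcal R_\mu g\to g$ uniformly as $\mu\to\infty$. By the Hille–Yosida theorem, $\mathcal R_\mu$ is the resolvent of a Feller process on $(\mathbb R^d/\mathbb Z^d)\times\mathcal M$. This identification extends from continuous to bounded Borel functions by (5.2) and a monotone class argument. Consequently,
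$$u=\mathcal R_1f\quad\Longrightarrow\quad u(Z(t))-\int_0^t(u-f)(Z(s))\,ds\ \text{ is a martingale}. \tag{5.3}$$
Taking $f=(1-\mathcal L)g$ shows that $Z$ solves the martingale problem. Since $\mathcal L$ is local in $x$, the component $X$ is continuous, and it lifts to $\mathbb R^d$. □

This solution does not depend on $H$, $\lambda$, or $h$.

**Lemma 5.3.** *Let*
$$Y(t)=\exp\Big(-\frac t{K_0}-\rho^{-2}\int_0^t\chi(X(s))ds\Big),\qquad T_\rho(x,i)=\mathbb E_{x,i}\int_0^\infty Y(t)\,dt.$$
*There is $\beta\in(0,1]$ such that, for every Feller solution,*
$$T_\rho\le K(d_{\mathcal O}+\rho)^\beta.$$
*Moreover, $|V^h|\le K(d_{\mathcal O}+h)^\beta$. Under (A3), $|V^h|\le K'(d_{\mathcal O}+h)$.*

**Proof.** Let $\chi(y)=1$ and $K_1\rho\le r\le1$, where $K_1$ will be large. The ball $B_{r/4}(y)$ meets at most one translate of $\mathcal O$. By (A2), it contains a ball $B_{\theta r/4}(z)$ on which $\chi=1$.

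Put $\Psi=2-\exp(-k|\cdot-z|^2/r^2)$. For a large constant $k$, direct computation gives $L_i\Psi\le-cr^{-2}$ on $B_{4r}(y)\setminus B_{\theta r/4}(z)$. Everywhere, $|L_i\Psi|\le Kr^{-2}$ and $\Psi\geq1$. Hence, for $K_1$ large,
$$\mathcal L\Psi-\rho^{-2}\chi\Psi\le-cr^{-2}\quad\text{on }B_{4r}(y). \tag{5.4}$$

Start the process in $B_r(y)$, and let $\tau$ be its exit time from $B_{4r}(y)$. Then $|X(0)-z|\le2r$ and $|X(\tau)-z|\ge3r$. Dynkin's formula gives
$$(2-e^{-9k})\,\mathbb EY(\tau)+cr^{-2}\,\mathbb E\int_0^\tau Y(t)\,dt\le2-e^{-4k}.$$
Let $S(r)$ be the supremum of $T_\rho$ over $\{d_{\mathcal O}<r\}\times\mathcal M$. By the strong Markov property,
$$S(r)\le\vartheta S(5r)+Kr^2,\qquad \vartheta=\frac{2-e^{-4k}}{2-e^{-9k}}<1.$$
Choose $\beta\in(0,1]$ with $5^\beta\vartheta<1$. Since $S\le K_0$, iteration gives $S(r)\le Kr^\beta$ for $r\ge K_1\rho$. This proves the first bound.

The same proof applies to the continuous-time chain with $\rho=h$. Indeed, $L_i^h\Psi$ differs by at most $Khr^{-3}$ from $\sum_ea_e^h\partial_e^2\Psi+([F]^h)'\nabla\Psi$. The latter operator is uniformly elliptic with bounded coefficients, so (5.4) persists for large $k$ and $K_1$. The jumps have length at most $Rh<r$, so the chain exits into $B_{5r}(y)$. Finally, $|V^h|$ is at most the chain's $T_h$.

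Under (A3), let $B_{r_0}(z)$ be an exterior ball of uniform radius that touches $\partial\mathcal O$ at a point nearest to $x$. For large $k$ and small $h$, the function $\Psi_1=e^{-kr_0^2}-e^{-k|\cdot-z|^2}$ satisfies $L_i^h\Psi_1\le-1/K'$ on $\mathcal O_h$. It is at least $-K'h$ at the exit points of the chain, and $\Psi_1(x)\le K'd_{\mathcal O}(x)$. Thus the mean exit time of the chain, which bounds $|V^h(x,i)|$, is at most $K'(d_{\mathcal O}(x)+h)$. □

### 5.2. Rates of convergence

For $x\in\mathbb R^d$, let $x_h=h\lfloor x/h\rfloor$, with the integer part taken coordinatewise.

**Lemma 5.4.** *Let $u\in W^{2,p}_{\rm loc}$ be periodic, and suppose that (5.1) and $u\le h$ hold in $\mathcal O$. Let $w_i$ be the corrector of $u_i$. Suppose that $\varepsilon\ge h$ and that, for all $i$,*

(a) *$|w_i|\le\varepsilon$ on $S_h\cap B_1$;*

(b) *$|u_i(x)-u_i(y)|\le\varepsilon$ whenever $|x-y|\le Rh$;*

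(c) *$|u_i|\le\varepsilon$ on $\mathcal O\cap\{d_{\mathcal O}\le Rh\}$, and $|V^h_i|\le\varepsilon$ at the grid points of this set.*

*Then $|V^h(x_h,i)-u(x,i)|\le K\varepsilon$ on $\mathcal O\times\mathcal M$.*

**Proof.** Put $U=u+w$. Call $x\in\mathcal O_h$ *inner* if $d_{\mathcal O}(x)>Rh$. At the other points of $\mathcal O_h$, we have $|U-V^h|\le3\varepsilon$.

At an inner point, all neighbors and the support of $\varphi_x$ lie in $\mathcal O$. There (4.2), (a), and (b) give
$$\big|\mathcal L^hU-[\lambda]^hU+[H]^h-h^{-1}[u^+]^h\big|\le K\varepsilon . \tag{5.5}$$

Suppose the maximum of $U-V^h$ over $\mathcal O_h\times\mathcal M$ exceeds $3\varepsilon$. It is then attained at an inner point, and $V^h<0$ there because $U\le2\varepsilon$. By (3.7) and (5.5),
$$(\mathcal L^h-[\lambda]^h)(U-V^h)\ge-K\varepsilon$$
at that point. Since $\mathcal L^h(U-V^h)\le0$ at a maximum and $[\lambda]^h\ge K_0^{-1}$, the maximum is at most $K\varepsilon$.

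Suppose the maximum of $V^h-U$ exceeds $3\varepsilon$. It is attained at an inner point $(x,i)$ with $u_i(x)<-2\varepsilon$. By (b), $[u_i^+]^h(x)=0$. Hence (3.7) and (5.5) give $(\mathcal L^h-[\lambda]^h)(V^h-U)\ge-K\varepsilon$ there, and again the maximum is at most $K\varepsilon$.

If $x_h\in\mathcal O$, the claim now follows from (a) and (b). Otherwise $V^h(x_h,i)=0$ and $d_{\mathcal O}(x)\le Rh$, so it follows from (c). □

As in the algorithm of [1, Section 6.1], we stop when the computed value is within a tolerance of zero. We apply this rule to the original process:
$$\tau^{h,\varepsilon}=\tau_0\wedge\inf\{t\geq0:\ V^h(X(t)_h,\alpha(t))\ge-\varepsilon\}.$$

**Theorem 5.5.** *Assume (A1) and (A2), and let $V^h$ be defined by (3.5) and (3.6) from any choice of invariant densities. There are constants $K$ and $\gamma>0$, depending only on $d,K_0,\Lambda,\theta$, and under (A3) a constant $K'$ independent of $h$, with the following property. Suppose that either*

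(i) *$Z$ is the Feller solution of Lemma 5.2 and $\varepsilon_h=Kh^\gamma$; or*

(ii) *(A3) holds, $Z$ is any solution, and $\varepsilon_h=K'h$.*

*Then, for all $0<h\le1$, $(x,i)\in\mathcal O\times\mathcal M$, and $\varepsilon\ge\varepsilon_h$,*

$$|V^h(x_h,i)-V(x,i)|\le\varepsilon_h,\qquad J(x,i,\tau^{h,\varepsilon})\le V(x,i)+3\varepsilon. \tag{5.6}$$

*If the solution stopped at $\tau_0$ is unique in law, then (i) applies to every solution.*

**Proof.** Since $|V|$, $|V^h|$, and $|J|$ are at most $K_0$, we may assume that $h$ is small.

**Step 1: Verification.** It suffices to find a continuous function $u\le h$ on $\overline{\mathcal O}\times\mathcal M$ with the following two properties, where $\varepsilon_h\ge2h$:

$$u(Z(t\wedge\tau_0))-\int_0^{t\wedge\tau_0}(\lambda u-H+h^{-1}u^+)(Z(s))\,ds\ \text{ is a martingale}, \tag{5.7}$$

$$|u|\le\varepsilon_h/2\ \text{ on }\partial\mathcal O,\qquad |V^h(x_h,i)-u(x,i)|\le\varepsilon_h/2\ \text{ in }\mathcal O. \tag{5.8}$$

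Indeed, put $E(t)=\exp(-\int_0^t\lambda(Z(s))ds)$. For every $\tau\le\tau_0$, (5.7) gives
$$u(x,i)=J(x,i,\tau)+\mathbb E\big[E(\tau)u(Z(\tau))\big]-h^{-1}\,\mathbb E\int_0^\tau E(t)u^+(Z(t))\,dt. \tag{5.9}$$
Hence $u\le V+h$. Choosing $\tau=\tau_0\wedge\inf\{t:u(Z(t))\ge0\}$ gives $u\ge V-\varepsilon_h/2$. With (5.8), this proves the first inequality in (5.6).

Now take $\tau=\tau^{h,\varepsilon}$. By (5.8), $u(Z(t))<0$ for $t<\tau$. By (5.8) and right continuity, $u(Z(\tau))\ge-2\varepsilon$. Thus (5.9) yields
$$J(x,i,\tau)\le u(x,i)+2\varepsilon\le V(x,i)+3\varepsilon.$$

**Step 2: Case (ii).** Let $u$ be the Dirichlet solution of Lemma 5.1. Itô's formula gives (5.7). Extend $u$ to a periodic function with $\|u_i\|_{W^{2,p}(B_4)}\le K'$. In particular, $|\nabla u_i|\le K'$. By Theorem 4.4(ii) and Lemma 5.3, the hypotheses of Lemma 5.4 hold with $\varepsilon=K'h$. This gives (5.8).

**Step 3: Case (i).** Set
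$$\rho=h^{\gamma_2/(2+\beta)},\qquad \gamma=\frac{\beta\gamma_2}{2+\beta}.$$
Then $\rho\ge h$ and $\rho^\beta=\rho^{-2}h^{\gamma_2}=h^\gamma$.

Along the subsequence of Lemma 5.2, let $u_n$ be the periodic solution of (5.1) for $\mathcal L_n$. We have $|L_{n,i}u_{n,i}|\le K\rho^{-2}$, so (F1) gives $\|u_n\|_{C^\sigma}\le K\rho^{-2}$. Along a further subsequence, $u_n\to u$ uniformly, with $u\le h$. Consequently,
$$g_n:=\lambda_\rho u_n-H+h^{-1}u_n^+\ \longrightarrow\ g:=\lambda_\rho u-H+h^{-1}u^+\quad\text{uniformly}.$$
Since $u_n=\mathcal R_1^n(u_n-g_n)$, Lemma 5.2 gives $u=\mathcal R_1(u-g)$. By (5.3), $u(Z(t))-\int_0^tg(Z(s))ds$ is a martingale. This proves (5.7). It also gives
$$u(x,i)=\mathbb E_{x,i}\int_0^\infty e^{-\int_0^t\lambda_\rho(Z(s))ds}\,(H-h^{-1}u^+)(Z(t))\,dt .$$
Therefore $|u|\le2T_\rho$. By Lemma 5.3, $|u|\le Kh^\gamma$ on $\{d_{\mathcal O}\le Rh\}$. The same bound, with a larger $K$, holds for $u_n$ when $n$ is large.

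Let $V_n^h$ be the value function of the chain built from $\mathcal L_n$ and the densities $\pi_n$ in (3.4). We apply Lemma 5.4 to $u_n$ and $V_n^h$ with $\varepsilon=Kh^\gamma$. Condition (a) follows from Theorem 4.4(i). Condition (b) follows from the Hölder bound, since $\gamma_2\le\sigma$. Condition (c) follows from the preceding paragraph and Lemma 5.3. Hence, for all large $n$,
$$|V_n^h(x_h,i)-u_n(x,i)|\le Kh^\gamma .$$

Finally, $\pi_n\to\pi$ and $a_{e,n}\pi_n\to a_e\pi$ in $L^1_{\rm loc}$. For fixed $h$, the finitely many coefficients in the contraction (3.6) therefore converge, and $V_n^h\to V^h$. Letting $n\to\infty$ gives (5.8). □

## 6. Examples and remarks

### 6.1. Examples

In Example 6.1 and Proposition 6.2 we take $d=1$, one regime, $\mathcal O=(-b,b)$ with $b=1/8$, and
$$F=0,\qquad\lambda=1,\qquad H=-1,\qquad C=2a,\quad 1\le a\le2.$$
It is optimal to continue until $\tau_0$. The value function $V[a]$ solves $aV''-V=1$ with $V(\pm b)=0$.

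**Example 6.1** (*Order one is exact*). Let $a=1$ and $h=b/(n+\frac12)$. Then
$$V(x)=\frac{\cosh x}{\cosh b}-1,\qquad V^h(x)=\frac{\cosh\omega x}{\cosh\omega(b+h/2)}-1,$$
where $2(\cosh\omega h-1)=h^2$, so that $\omega=1+O(h^2)$. Hence
$$V(0)-V^h(0)=\frac{h\sinh b}{2\cosh^2b}+O(h^2).$$
The order in Theorem 5.5(ii) therefore cannot be improved for this chain.

The next result applies in particular to the chain of [1].

**Proposition 6.2.** *For each $h$, let $\widehat V^h[a]$ be a number that depends only on the values of $a$ on a prescribed finite set $P_h$. Let $\epsilon(h)>0$ tend to zero as $h\to0$. Then there is a continuous $a$, with $1\le a\le2$, such that*
$$\limsup_{h\to0}\frac{|\widehat V^h[a]-V[a](0)|}{\epsilon(h)}=\infty .$$

**Proof.** We may assume that $\widehat V^h[a]\to V[a](0)$ for every smooth $a$, since otherwise there is nothing to prove. Let $a_0=1$. Given a smooth $a_{k-1}$, choose $h_k<1/k$ with
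$$\epsilon(h_k)+\big|\widehat V^{h_k}[a_{k-1}]-V[a_{k-1}](0)\big|\le8^{-k}.$$
Choose a smooth $0\le f_k\le1$ that vanishes on $P_{h_1}\cup\dots\cup P_{h_k}$ and equals one on at least half of $(-b/2,b/2)$. Put $a_k=a_{k-1}+4^{-k}f_k$ and $a=\lim_ka_k$. Then $a$ is continuous, and $\widehat V^{h_k}[a]=\widehat V^{h_k}[a_{k-1}]$.

Since $V[a_{k-1}]\ge-\mathbb E\tau_0\ge-b^2/2$, we have $V[a_{k-1}]''\ge1/4$. The difference $y=V[a]-V[a_{k-1}]$ vanishes at $\pm b$ and satisfies
$$-ay''+y=(a-a_{k-1})V[a_{k-1}]''\ge4^{-k-1}f_k.$$
Thus $y\ge0$ and $-y''+y\ge4^{-k}f_k/8$. The Green function of $1-d^2/dx^2$ gives $y(0)\ge c4^{-k}$. At $h=h_k$, the ratio in the statement is therefore at least $c2^k-1$. □

**Example 6.3** (*Explicit densities*). Suppose that, in a given regime, the periodically extended matrix has the form
$$C(x)=\varsigma(x)\operatorname{diag}\big(c_1(x_1),\dots,c_d(x_d)\big),$$
with periodic measurable factors bounded above and away from zero. Take $\pi$ proportional to $1/(\varsigma c_1\cdots c_d)$. Then $c_{jj}\pi$ does not depend on $x_j$, so $\pi$ is invariant. Likewise, $\pi\propto1/\varsigma$ is invariant if $C=\varsigma C^0$ with $C^0$ constant. In these cases the chain is obtained by quadrature alone.

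### 6.2. Final remarks

Averaging against invariant densities gives a Markov chain approximation with a power rate for measurable data under (A1) and (A2), and with first order under (A3). Its additional cost is the computation of one density per regime. That computation involves neither $F$, $Q$, $\lambda$, $H$, nor $h$, and we have not analyzed its cost or its discretization error.

The exponent $\gamma$ in Theorem 5.5(i) is not explicit and may be small. Uniform nondegeneracy is used throughout. In particular, the detection example of [1, Section 6], whose diffusion degenerates on the coordinate axes, lies outside both our assumptions and condition (H2) of [1].
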